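# Equilibria at Optimal Prices in a Multinomial Logit Choice Model with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multinomial logit model with linear, nonnegative, own-product network effects, one price vector can support exponentially many equilibria. Pricing studies usually assume that the seller obtains the equilibrium it planned. We ask which other equilibria can exist at the prices that solve the seller's problem. For $n$ products with arbitrary intrinsic utilities and positive price sensitivities, we show that the planned equilibrium is locally stable under the usual adjustment process and gives strictly more consumer surplus than any other equilibrium at those prices. It is unique and globally attracting unless a single product has both a network parameter of at least $\alpha_*\approx4.058$ and a share of at least $h_*\approx0.618$ of the whole market. Both constants are sharp and independent of $n$. If the products have a common price sensitivity, then optimal prices support at most three equilibria, however strong the network effects. Without a common price sensitivity they can support at least $2^{n-1}$.

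**Keywords:** Pricing, Choice Models, Network Effects, Multiple Equilibria

## 1 Introduction

When customers value a product for its popularity, prices need not determine sales. A product may sell well because it is expected to, or fail because it is expected to fail. A seller that plans for the first outcome therefore needs to know whether its prices also permit the second.

Du, Cooper, and Wang (2016) solve the multi-product pricing problem for the multinomial logit (MNL) model with network effects, assuming that the seller can select among equilibria. They show that customers' adjustments converge to the planned sales when all network parameters are at most 2. In their experiments, however, convergence occurs in every instance with parameters up to 4. This suggests that optimal prices are special. We ask three questions: (1) Can optimal prices support an equilibrium that customers prefer to the planned one? (2) How strong must network effects be before optimal prices support a second equilibrium? (3) How many equilibria can they support?

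The answer to the first question is no, if preference is measured by consumer surplus. The planned equilibrium is also always locally stable. In any other equilibrium exactly one product loses sales, and it is a product that was planned to hold a majority of the market.

For the second question, we prove that the one-product problem is the worst case. With any number of heterogeneous products, a second equilibrium requires one product to have a network parameter of at least $\alpha_*\approx4.058$ and a planned share of at least $h_*\approx0.618$. This proves the convergence seen in the experiments. It also gives a test that applies at any network strength: if no product is planned to sell to more than 60% of the market, then the equilibrium is unique.

The answer to the third question depends on price sensitivities. If they are equal, there are at most three equilibria. If they differ, there can be exponentially many.

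Technically, we use the global optimality of the prices, and not only the first-order conditions. We write the revenue lost by any deviation as a weighted sum of one term per product. A second equilibrium needs the other products to absorb the sales lost by the leading product. We show that products able to do this would also give the seller a profitable deviation.

Two streams of earlier work are relevant. The first concerns equilibria at given prices. Brock and Durlauf (2002) and Starkweather (2003) show that there can be several. Miyao and Shapiro (1981), Wang and Wang (2017), and more recently Wang (2026) and Volpe (2026) give conditions for uniqueness or stability in this and related models. Such conditions do not use the optimality of prices.

The second stream concerns pricing. We take our model, the use of sales as decision variables, and the insight that at most one product is boosted from Du et al. (2016). Their online appendix discusses uniqueness and stability. We know it only through their main text, and it may contain special cases of our local stability result. Du, Cooper, and Wang (2018) study one product and maximize revenue in the worst equilibrium. Chen and Chen (2021) study duopoly, and Xie and Wang (2025) study local network effects. We know of no earlier sharp uniqueness threshold, welfare comparison, or bound on the number of equilibria at optimal prices for a heterogeneous assortment.

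Section 2 sets up the model. Section 3 answers the first two questions and Section 4 the third. Section 5 concludes. All proofs are in the appendices.

## 2 The General Model

A seller offers products $i\in\mathcal N=\{1,\dots,n\}$ to a market of size one. Product $i$ has intrinsic utility $y_i\in\mathbb R$, price sensitivity $\gamma_i>0$, and network parameter $\alpha_i\ge0$. (Du et al. take $y_i\ge0$. Allowing any sign also covers unit costs.) Let $q_i$ be the sales of product $i$ and let $q_0=1-\sum_{i\in\mathcal N}q_i$. An *equilibrium* at prices $\mathbf p$ is a fixed point of

$$F_i(\mathbf q)=\frac{\exp(y_i-\gamma_ip_i+\alpha_iq_i)}{1+\sum_{j\in\mathcal N}\exp(y_j-\gamma_jp_j+\alpha_jq_j)},\qquad i\in\mathcal N .$$

The *adjustment process* is $\mathbf q^{k+1}=F(\mathbf q^k)$. Consumer surplus, meaning expected maximum utility, equals $-\log q_0$ in equilibrium, up to a constant.

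Sales $\mathbf q$ are an equilibrium at the prices $p_i(\mathbf q)=(y_i+\alpha_iq_i-\log(q_i/q_0))/\gamma_i$. The seller maximizes

$$\pi(\mathbf q)=\sum_{i\in\mathcal N}q_i\,p_i(\mathbf q)$$

over the simplex. A maximizer exists and is interior, because $\pi\to-\infty$ as $q_0\to0$ and $\partial\pi/\partial q_i=+\infty$ at $q_i=0$.

Let $\mathbf q^*$ be any global maximizer and let $\mathbf p^*=\mathbf p(\mathbf q^*)$. A *rival* is an equilibrium at $\mathbf p^*$ other than $\mathbf q^*$. Put $u_i=\alpha_iq_i^*$, and **label the products so that $u_1$ is the largest $u_i$**. The first-order conditions are

$$\gamma_ip_i^*=1+\gamma_iK-u_i,\qquad K=\frac1{q_0^*}\sum_{j\in\mathcal N}\frac{q_j^*}{\gamma_j}.\tag{1}$$

We describe a sales vector $\mathbf q$ by the ratios $r_i=q_i/q_i^*$ and $t=q_0/q_0^*$. Define

$$d(u;r,t)=r\log(r/t)-r+t-u(r-1)^2,\qquad \psi(r)=r-1-\log r .$$

**Lemma 2.1.** *Let $\mathbf q^*$ be any interior point satisfying (1). For every feasible $\mathbf q$ with $q_0>0$,*

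$$\pi(\mathbf q^*)-\pi(\mathbf q)=\sum_{i\in\mathcal N}\frac{q_i^*}{\gamma_i}\,d(u_i;r_i,t).\tag{2}$$

*The vector $\mathbf q$ is an equilibrium at $\mathbf p^*$ if and only if*

$$r_i=t\,e^{u_i(r_i-1)}\quad\text{for all }i\in\mathcal N,\tag{3}$$

*and in that case*

$$d(u_i;r_i,t)=(u_i-1)(r_i-1)+t-1=\psi(t)-\psi(r_i).\tag{4}$$

Call a feasible $\mathbf q$ an *improvement* if every term in (2) is nonpositive and one is negative. An optimal $\mathbf q^*$ admits no improvement. This condition does not involve the $y_i$ or the $\gamma_i$.

## 3 Stability and Uniqueness

Our first result holds for network effects of any strength.

**Theorem 3.1.** *For every instance of the model of Section 2:*

*(a) $\mathbf q^*$ is locally asymptotically stable for the adjustment process at prices $\mathbf p^*$.*

*(b) If $\mathbf q$ is a rival, then $u_1>2$, $q_1^*>1/2$, $q_1<q_1^*$, and $q_j>q_j^*$ for $j=0,2,\dots,n$. In particular, $\mathbf q^*$ has strictly greater total sales and consumer surplus than every rival.*

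Thus, at optimal prices, the equilibrium that the seller selects is also the one selected by consumer surplus. The next result says when no selection is needed.

**Theorem 3.2.** *There are constants $\alpha_*\in(4.03,4.06]$ and $h_*\in(0.6,0.627)$ with the following properties.*

*(a) In every instance of the model of Section 2, if a rival exists, then $\alpha_1\ge\alpha_*$ and $q_1^*\ge h_*$. If no rival exists, then the adjustment process converges to $\mathbf q^*$ from every starting point.*

*(b) There is a one-product instance that has a rival and has $(\alpha_1,q_1^*)=(\alpha_*,h_*)$. There are also two-product instances with $y_1,y_2\ge0$ that have a rival and have $(\alpha_1,q_1^*)$ arbitrarily close to $(\alpha_*,h_*)$.*

The constants are defined in Appendix B.1. Numerical evaluation gives $\alpha_*\approx4.058$ and $h_*\approx0.618$. The proofs use only the stated enclosures.

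Du et al. draw the $\alpha_i$ from $[0,4]$ in the random experiments of their Section 5.1, so part (a) covers every such instance. They also propose maximizing revenue in the worst equilibrium. Whenever $\alpha_1<\alpha_*$ or $q_1^*<h_*$, the vector $\mathbf p^*$ solves that problem too, since it guarantees $\pi(\mathbf q^*)$.

For the intuition, suppose customers begin to leave product 1. A product $j$ with its own network effect amplifies this movement by a relative amount of order $u_j$. The seller, who is paid for network effects, can shift sales to product $j$ without loss by a relative amount of order $\sqrt{u_j}$. Since $u_j$ is small, product $j$ does more to create profitable deviations than to create rivals.

The main step of the proofs makes this precise. Call $(r,\tau)$ a *test* if $0\le r<1<\tau$ and $d(u_1;r,\tau)\le0$. The test is *strict* if the last inequality is strict. Its *level* is

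$$A=u_1+\frac{u_1(1-r)}{\tau-1}.$$

**Proposition 3.3.** *For any test, the numbers $s_j=\sqrt{2u_j\tau}$, $j\ge2$, are less than 1, and*

$$\alpha_1\Big(1+\sum_{j\ge2}q_j^*\frac{s_j}{1-s_j}\Big)\le A.\tag{5}$$

*The inequality is strict for a strict test.*

## 4 The Number of Equilibria

At general prices the equilibria can be very numerous. For example, $n$ products with $\alpha_i=4n$, priced at $p_i=y_i/\gamma_i$, have at least $2^n-1$ equilibria (Appendix C.2).

### 4.1 Common Price Sensitivity

**Theorem 4.1.** *If $\gamma_1=\dots=\gamma_n$, then there are at most three equilibria at $\mathbf p^*$, for any $n$, any $y_i$, and any $\alpha_i\ge0$. The bound is attained.*

The reason is that the seller can exchange the sales of product 1 with those of another product. Optimality against this exchange forces every other product to be priced too high ever to take over the market. The equilibria are then the solutions of one scalar equation with at most two turning points.

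### 4.2 Heterogeneous Price Sensitivities

**Theorem 4.2.** *For each $n\ge2$ there is an instance, with all $y_i\ge0$ and $\gamma_2=\dots=\gamma_n$, that has at least $2^{n-1}$ equilibria at $\mathbf p^*$.*

In this instance, customers are very sensitive to both the price and the popularity of product 1. If product 1 fails, then any nonempty set of the other products can take its place. Theorem 3.1 still applies, so all these outcomes have lower consumer surplus than $\mathbf q^*$.

## 5 Concluding Remarks

Revenue maximization removes much of the multiplicity in the MNL model with network effects. What remains can be traced to the seller's markup. To see this, suppose that price sensitivities are equal and that $\mathbf q^*$ instead maximizes total surplus,

$$W(\mathbf q)=\sum_{i=1}^n(y_iq_i+\alpha_iq_i^2)-\sum_{i=0}^nq_i\log q_i .$$

With $r_0=t$ and $u_0=0$, stationarity gives $W(\mathbf q^*)-W(\mathbf q)=\sum_{i=0}^nq_i^*d(u_i;r_i,1)$. At an equilibrium for the prices $\mathbf p(\mathbf q^*)$, identity (4) turns this sum into $-\sum_{i=0}^n q_i^*\psi(r_i)$, which is negative unless $\mathbf q=\mathbf q^*$. So surplus-maximizing prices have a unique equilibrium at every network strength.

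Our analysis is limited to linear own-product effects in a single market. It would be interesting to know which conclusions extend to inter-product or local network effects.

## Appendix A: Proofs of Lemma 2.1, Proposition 3.3, and Theorem 3.1

Throughout the appendices we write $a_i=q_i^*$, $u=u_1$, $u_0=0$, and $r_0=t$. In a deviation by the seller, the no-purchase ratio is written $\tau$.

**Proof of Lemma 2.1.** Regard $\pi$ as a function of $(q_0,\dots,q_n)$. By (1), its linearization at $\mathbf a$ is constant on the simplex. Subtracting the linearization from $q_i\log(q_i/q_0)$ leaves $a_i[r_i\log(r_i/t)-r_i+t]$. Subtracting it from $\alpha_iq_i^2$ leaves $a_iu_i(r_i-1)^2$. This gives (2).

Dividing the equation $q_i=q_0\exp(y_i-\gamma_ip_i^*+\alpha_iq_i)$ by the same equation for $\mathbf a$ gives (3). Substituting $\log(r_i/t)=u_i(r_i-1)$ into $d$ gives (4). ∎

**Proof of Proposition 3.3.** Suppose the test is strict and the conclusion fails. Then there are $\eta_j\ge0$ with $\eta_j/(1+\eta_j)\le s_j$ and $\alpha_1(1+\sum_{j\ge2}a_j\eta_j)\ge A$.

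Give product 1 the ratio $r$, the no-purchase option the ratio $\tau$, and product $j\ge2$ the ratio $r_j=\tau+\eta_j(\tau-1)$. Since $r_j\ge\tau$,

$$d(u_j;r_j,\tau)\le\frac{(r_j-\tau)^2}{2\tau}-u_j(r_j-1)^2\le0 .$$

The total mass is

$$1+(\tau-1)\Big(1+\sum_{j\ge2}a_j\eta_j-\frac A{\alpha_1}\Big)\ge1 .$$

Now decrease the $\eta_j$ to 0, and then decrease $\tau$ to 1. The terms for $j\ge2$ stay nonpositive. The term for product 1 stays negative, because $d(u;r,\tau)$ increases in $\tau$ for $\tau>r$. The final mass is below 1, so at some point the mass is exactly 1. That point is an improvement, a contradiction.

For a test that is not strict, apply the result to $(r,\tau')$ and let $\tau'\uparrow\tau$. The levels stay bounded, so $s_j<1$ and (5) holds. ∎

Suppose $u>1$. For small $r>0$ we have $d(u;r,u)=r\log r+O(r)<0$, so $(r,u)$ is a strict test with level below $u^2/(u-1)$. Proposition 3.3 gives $u_j<1/(2u)$ for $j\ge2$. Since $s_j\ge u_j$, rearranging (5) gives

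$$\sum_{j\ne1}\frac{a_j}{1-u_j}<\frac{a_1}{u-1},\tag{6}$$

where the sum includes $j=0$. In particular,

$$a_1>1-1/u.\tag{7}$$

If $u=1$, then a small $r$ and a $\tau$ slightly above 1 form a test, so $u_j<1/2$ for $j\ge2$.

**Proof of Theorem 3.1(a).** The Jacobian of $F$ at $\mathbf a$ is $C\,\mathrm{diag}(\alpha_i)$, where $C=\mathrm{diag}(a_i)-\mathbf a\mathbf a^T$ is positive definite. Its eigenvalues are nonnegative. They are below 1 if $C^{-1}-\mathrm{diag}(\alpha_i)$ is positive definite. Since $C^{-1}=\mathrm{diag}(1/a_i)+\mathbf 1\mathbf 1^T/a_0$, we need

$$\sum_{i=0}^n(1-u_i)\frac{\xi_i^2}{a_i}>0\quad\text{whenever }\xi\neq0\text{ and }\sum_{i=0}^n\xi_i=0 .$$

If $u\le1$, this holds because the coefficients are nonnegative and at most one is zero. If $u>1$, it is clear when $\xi_1=0$. When $\xi_1\ne0$, Cauchy–Schwarz and (6) give

$$\sum_{j\ne1}(1-u_j)\frac{\xi_j^2}{a_j}\ge\frac{\xi_1^2}{\sum_{j\ne1}a_j/(1-u_j)}>(u-1)\frac{\xi_1^2}{a_1}.\qquad∎$$

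**Proof of Theorem 3.1(b).** Consider a rival and write $d_i=d(u_i;r_i,t)$. By (3), $t=r_ie^{u_i(1-r_i)}$. For $0<u_i\le2$ the right side is strictly concave in $r_i\in[0,1]$. Hence

$$r_i<1\text{ and }u_i\le2\quad\Longrightarrow\quad t-1\le(1-u_i)(r_i-1),\tag{8}$$

with strict inequality if $u_i>0$.

*Suppose $t\le1$.* If $r_i\le1$, then $r_i\le t$ by (3), so $d_i=\psi(t)-\psi(r_i)\le0$. Some product has $r_i>1$, and we show that each such product has $d_i<0$.

- If $t=1$, then $d_i=-\psi(r_i)<0$.
- If $t<1$ and $u_i\le1$, then $d_i\le t-1<0$ by (4).
- If $t<1$ and $u_i>1$, then $i=1$. By (8), $1-r_j\le(1-t)/(1-u_j)$ for all $j\ne1$. Using (6), $a_1(r_1-1)=\sum_{j\neq1}a_j(1-r_j)<(1-t)a_1/(u-1)$. By (4), $d_1<0$.

The rival would thus be an improvement, which is impossible.

*Therefore $t>1$.* If $r_i\ge1$, then $r_i\ge t$ and $d_i\le0$. Some product has $r_i<1$. By (8) it has $u_i>1$, so it is product 1 and no other. Since the rival is not an improvement, $d_1\ge0$. By (4) and the strict form of (8), this forces $u>2$. Finally, (7) gives $a_1>1/2$. ∎

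## Appendix B: Proof of Theorem 3.2

### B.1 One Product

With one product and $z=\alpha q$, condition (3) reads $G_\alpha(z)=G_\alpha(u)$, where

$$G_\alpha(z)=\log\frac z{\alpha-z}-z,\qquad 0<z<\alpha .$$

For $u>2$, let $\beta(u)$ be the least $\alpha>u$ for which this equation has a solution $z<u$.

**Lemma B.1.** *The function $\beta$ is well defined and smooth, with $\beta(2^+)=4$, $\beta(u)<2u$, and $1-2/u\le\beta'(u)<u-2$. Consequently*

$$\beta(u)\ge u+2-2\log(u/2).\tag{9}$$

*Proof.* For $\alpha\le4$ the function $G_\alpha$ is strictly increasing. For $\alpha>4$ write $\alpha=w^2/(w-1)$ with $w>2$, and put $\bar z=w/(w-1)=\alpha-w$. Then $\bar z<2$ and

$$G_\alpha'(z)=\frac{(z-\bar z)(z-w)}{z(\alpha-z)} .$$

Let $V(\alpha)>w$ solve $G_\alpha(V)=G_\alpha(\bar z)$. A solution $z<u$ exists exactly when $u\le V(\alpha)$.

Implicit differentiation gives $V'=V/(w(V-w))>0$. Also $V\to2$ as $\alpha\downarrow4$, and $V\to\infty$ as $\alpha\to\infty$. Hence $\beta=V^{-1}$, $u>w>\beta(u)/2$, and

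$$\beta'(u)=\frac{w(u-w)}u<u-2 .$$

For the lower bound, put $\hat u=(w^2-2)/(w-1)<\alpha$. Then

$$G_\alpha(\bar z)-G_\alpha(\hat u)=w-\frac2{w-1}-\log\frac{(w-1)(w^2-2)}2 .$$

This vanishes at $w=2$, and its derivative is $(w-2)^3(w+1)/((w-1)^2(w^2-2))\ge0$. So $V\ge\hat u$, which is the inequality $w(u-w)\ge u-2$. Integration gives (9). ∎

With one product and $\gamma=1$, the revenue loss (2) from choosing $x$ instead of $a$ is

$$\Delta_{\alpha,a}(x)=x\log\frac{x(1-a)}{a(1-x)}+\frac{a-x}{1-a}-\alpha(a-x)^2 .$$

Call $(\alpha,a)$ *supported* if $\Delta_{\alpha,a}\ge0$ on $[0,1)$. This means that $a$ is optimal when $y$ is chosen to satisfy (1). We have

$$\Delta''(x)=\frac1{x(1-x)^2}-2\alpha,\qquad \partial_a\Delta=(a-x)\Big(\frac1{a(1-a)^2}-2\alpha\Big),\qquad\partial_\alpha\Delta=-(a-x)^2 .$$

We use three facts.

**(F1)** *If $\alpha\ge4$ and $1/2\le a\le3/5$, then $\Delta(0.1)<0$.*

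Indeed, $\Delta_{\alpha,a}(0.1)\le\Delta_{4,a}(0.1)\le\Delta_{4,0.6}(0.1)<-0.01$.

**(F2)** *If $4<\alpha\le4.1$ and $a\ge3/5$, then $\Delta''(a)>0$, and $a$ is the only local minimizer of $\Delta$ in $[1/5,1)$. For $x\le1/5$, the value $\Delta(x)$ decreases in $\alpha$ and increases in $a$.*

Indeed, $\Delta''$ is positive, then negative, then positive. It is negative on $[1/5,1/2]$ and positive on $[0.55,1)$. The monotonicity follows from the two partial derivatives. Note also that $\Delta\to\infty$ as $x\to1$.

**(F3)** *The pair $(4.06,0.62)$ is supported and has three equilibria.*

Here $\Delta(0.1)>0.0019$ and $0<\Delta'(0.1)<0.016$. The point $0.1$ lies in the left interval of convexity, so $\Delta>0$ throughout that interval. By (F2), the pair is supported. For $u=4.06\cdot0.62=2.5172$ we have $G_{4.06}'(u)>0$ and

$$G_{4.06}(4.06\cdot0.44)-G_{4.06}(u)=0.7308-\log\tfrac{31\cdot14}{19\cdot11}>0 .$$

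Hence there are two further equilibria below $0.62$.

Now consider the pairs $P(u)=(\beta(u),u/\beta(u))$ for $u>2$. Their second coordinates exceed $1/2$. By (F1), if $P(u)$ is supported, then its second coordinate exceeds $3/5$, so $u>2.4$. By (F3), $\beta(2.5172)\le4.06$, and then (F2) shows that $P(2.5172)$ is supported. Being supported is a closed condition. We can therefore **define**

$$u_*=\min\{u>2:P(u)\text{ is supported}\},\qquad(\alpha_*,h_*)=P(u_*).$$

We have $2.4<u_*<2.52$. By (9), $4.03<\alpha_*\le4.06$ and $\kappa:=\alpha_*-u_*>3/2$. Thus $0.6<h_*<2.52/4.02<0.627$.

The definition of $u_*$ supplies tests. For $P(u)=(\alpha,a)$, a point $x<a$ with $\Delta(x)\le0$ gives the test $r=x/a$, $\tau=(1-x)/(1-a)$. Its level is $\alpha=\beta(u)$.

**(T1)** *If $2<u<u_*$, there is a strict test with level $\beta(u)$ and $\tau>8/5$.*

The pair $P(u)$ is not supported, so (F1) or (F2) gives $x\le1/5$ with $\Delta(x)<0$.

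**(T2)** *If $u\ge u_*$, there is a test with level at most $u+\kappa$ and $\tau>2$.*

Letting $u\uparrow u_*$ in the proof of (T1) gives $x\le1/5$ with $\Delta_{\alpha_*,h_*}(x)\le0$. This is a test $(r,\tau_*)$ for $u_*$, with $r<1/3$, $\tau_*>2$, and $\kappa(\tau_*-1)=u_*(1-r)$. For $u\ge u_*$ put $\tau=\tau_*+(u-u_*)(1-r)^2$. Then

$$d(u;r,\tau)=d(u_*;r,\tau_*)-r\log(\tau/\tau_*)\le0 .$$

Since $\kappa(1-r)>1$, we have $\kappa(\tau-1)\ge u(1-r)$, which is the bound on the level.

**(T3)** *For $u>1$, the pair $(0,u)$ is a test with level $u^2/(u-1)$.*

### B.2 The Other Products

Fix a rival in an $n$-product instance, and assume $u\le4.06$. By Theorem 3.1 and its proof, $u>2$, $r_1<1<t$, and $r_j\ge t$ for $j\ge2$. Also

$$t=r_1e^{u(1-r_1)}\le e^{u-1}/u<1.3\,u.\tag{10}$$

For $j\ge2$ put $v_j=u_j(r_j-1)$ and $\varepsilon_j=(r_j-t)/(t-1)\ge0$. Because the rival has total mass 1,

$$B:=u+\frac{u(1-r_1)}{t-1}=\alpha_1\Big(1+\sum_{j\ge2}a_j\varepsilon_j\Big).\tag{11}$$

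The definition of $B$ and (3) give $G_B(ur_1)=G_B(u)$. Hence $B\ge\beta(u)$.

**Lemma B.2.** *For $j\ge2$ we have $v_j<0.5$. If $u\le3.2$, then $v_j<0.25$. If $u\le2.7$, then $v_j<0.15$.*

*Proof.* *Step 1: $u_j<1/(4u)$.* Suppose not. Give product 1 the ratio 0, give every option other than $1$ and $j$ the ratio $u$, and give product $j$ the remaining mass. By (7), its ratio is $ux$ for some $x\ge1$. The term of product 1 in (2) is zero, and the terms of products other than $1$ and $j$ are nonpositive. For product $j$,

$$d(u_j;ux,u)\le u\big[x\log x-x+1-\tfrac14(x-\tfrac12)^2\big]<0 .$$

The last inequality holds because the bracket is $-1/16$ at $x=1$ and has derivative at most $\log2-3/4<0$. We have found an improvement, a contradiction.

*Step 2: $v_j<1$.* Suppose not, so that $r_j>1/u_j>4u$. Let $\tau=\min(t,u)$. Give product 1 the ratio 0, give every option other than $1$ and $j$ the ratio $\tau$, and give product $j$ the remaining mass. Its ratio $R$ is at least $r_j$. Again the terms of all products other than $j$ are nonpositive.

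The function $u_j(R-1)-\log R$ increases for $R\ge1/u_j$. By (3), therefore, $u_j(R-1)\ge\log(R/t)$. Using (10),

$$d(u_j;R,\tau)\le R\log\frac t\tau+\log\frac Rt-R+\tau\le R\Big(\log1.3+\frac1e-1+\frac14\Big)<0 .$$

This is an improvement, a contradiction.

*Step 3.* Suppose $u\le\bar u$. By (3), Step 1, and (10),

$$v_j=u_j(te^{v_j}-1)<\frac14\Big(\frac{e^{\bar u-1+v_j}}{\bar u^2}-\frac1{\bar u}\Big).$$

So the convex function $e^{\bar u-1+v}-\bar u-4\bar u^2v$ is positive at $v_j$. For $(\bar u,\bar v)=(4.06,0.5)$, $(3.2,0.25)$, and $(2.7,0.15)$, it is negative at both $v=\bar v$ and $v=1$. Since $v_j<1$, we get $v_j<\bar v$. ∎

**Lemma B.3.** *Consider a test $(r,\tau)$ with level $A$. Then*

$$A\ge\alpha_1+\lambda(B-\alpha_1),\tag{12}$$

*with strict inequality for a strict test, in each of the following cases:*

*(i) $\lambda=3$ and $t\le1.3\,\tau$;*

*(ii) $\lambda=6$, $u\le3.2$, and $t\le0.9\,\tau$;*

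*(iii) $\lambda=6$, $u\le2.7$, and $t\le1.02\,\tau$.*

*Proof.* By (5) and (11), it suffices to show that $\lambda\varepsilon_j\le s_j/(1-s_j)$. This is trivial if $u_j=0$. Otherwise,

$$\frac{\varepsilon_j}{1+\varepsilon_j}=\frac{r_j-t}{r_j-1}=c\,s_j^2,\qquad\text{where}\quad c=\frac t{2\tau}\cdot\frac{e^{v_j}-1}{v_j}.$$

The desired inequality is equivalent to $1-\lambda cs_j+(\lambda-1)cs_j^2\ge0$. By the discriminant, this holds if $c\le4(\lambda-1)/\lambda^2$. That bound is $8/9$ for $\lambda=3$ and $5/9$ for $\lambda=6$. Lemma B.2 gives $c<0.85$, $c<0.52$, and $c<0.551$ in the three cases. ∎

### B.3 Proof of Part (a)

Suppose a rival exists. If $u\ge2.7$, then (7) gives $a_1>1-1/2.7>h_*$. If $u>4.06$, then also $\alpha_1>u>\alpha_*$. So assume $2<u\le4.06$. Since $B\ge\beta(u)$, inequality (12) implies

$$(\lambda-1)\,\alpha_1\ge\lambda\beta(u)-A.\tag{13}$$

*Case 1: $u<u_*$.* Use (T1). By (10), $t<1.82<1.3\,\tau$. Lemma B.3(i) and $B\ge\alpha_1$ give $\beta(u)=A>B\ge\beta(u)$. So this case cannot occur.

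*Case 2: $u_*\le u\le2.7$.* Use (T2). By (10), $t<2.03<1.02\,\tau$, so Lemma B.3(iii) applies. Lemma B.1 gives $\beta'\ge1/6$ on $[2.4,\infty)$. Hence (13) yields

$$5\alpha_1\ge\big(6\alpha_*+u-u_*\big)-(u+\kappa)=5\alpha_* .$$

Moreover, (5) gives $\alpha_1\le u+\kappa$, so $a_1\ge u/(u+\kappa)\ge h_*$.

*Case 3: $2.7\le u\le3.2$.* Use (T3). By (10), $t/\tau<0.89$, so Lemma B.3(ii) applies. By (9) and (13),

$$(\lambda-1)\,\alpha_1\ge\lambda\Big(u+2-2\log\frac u2\Big)-\frac{u^2}{u-1}\tag{14}$$

with $\lambda=6$. The right side increases in $u$ whenever $\lambda(1-2/u)\ge1$. At $u=2.7$ it exceeds $20.31$. Hence $\alpha_1>4.06$.

*Case 4: $3.2\le u\le4.06$.* By (T3), (10), and Lemma B.3(i), inequality (14) holds with $\lambda=3$. Its right side is increasing and exceeds $8.125$ at $u=3.2$. Hence $\alpha_1>4.06$.

This proves the first assertion. For the second we use a standard potential argument, an instance of the concave-convex procedure of Yuille and Rangarajan (2003). Let

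$$\Phi(\mathbf q)=\sum_{i=1}^n\Big((y_i-\gamma_ip_i^*)q_i+\frac{\alpha_i}2q_i^2\Big)-\sum_{i=0}^nq_i\log q_i .$$

For $\mathbf q'=F(\mathbf q)$, direct calculation gives

$$\Phi(\mathbf q')-\Phi(\mathbf q)=\sum_{i=0}^nq_i\log\frac{q_i}{q_i'}+\sum_{i=1}^n\frac{\alpha_i}2(q_i'-q_i)^2 .$$

This is continuous in $\mathbf q$, and positive unless $\mathbf q'=\mathbf q$. Since $\Phi$ is bounded, every limit point of the adjustment process is an equilibrium. If there is no rival, the process converges to $\mathbf q^*$. ∎

### B.4 Proof of Part (b)

The pair $(\alpha_*,h_*)$ is supported, and it has a rival by the definition of $\beta$. This gives the one-product instance.

For the two-product instances, we first move slightly along the curve $P(u)=(\alpha,a)$. At $u_*$ we have $\beta'<0.52$ and $a'=(1-a\beta')/\alpha>0.16$. So for $x\le1/5$,

$$\frac{d\Delta(x)}{du}=(a-x)\Big[\Big(\frac1{a(1-a)^2}-2\alpha\Big)a'-(a-x)\beta'\Big]>(a-x)\,[2.29\cdot0.16-0.63\cdot0.52]>0 .$$

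Fix $u$ slightly above $u_*$. By (F2), $\Delta(x)>0$ for all $x\ne a$, and $\Delta''(a)>0$.

Now take $\alpha_1=\alpha$, $\gamma_1=1$, $\alpha_2=0$, $\gamma_2=1/M$, $a_1=a$, and $a_2=a_0=(1-a)/2$. Choose $y_i=1+\gamma_iK-2u_i+\log(a_i/a_0)$, so that (1) holds. Since $K\ge M$, both $y_i$ are positive for large $M$. By (3), the one-product rival extends to this instance with $r_2=t$.

It remains to show that $\mathbf a$ is optimal. Consider a deviation with $q_1=x$. Put $\rho=(1-x)/(1-a)=(\tau+r_2)/2$ and $\zeta=\tau-\rho$. The loss (2) equals

$$\Delta(x)+\big[x\log(\rho/\tau)+a\zeta\big]+Ma_2\,d(0;r_2,\tau).$$

Since $\tau\le2\rho$, the bracket is bounded below. So the loss is positive for $x>1-\delta$, for some $\delta>0$ independent of $M$.

For $x\le1-\delta$ we have three bounds:

- $\Delta(x)\ge\delta'(a-x)^2$ for some $\delta'>0$.
- The bracket is at least $\zeta(a-x)/(1-x)\ge-|\zeta||a-x|/\delta$.
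- $d(0;r_2,\tau)\ge(r_2-\tau)^2/(4\rho)\ge(1-a)\zeta^2$.

The sum is therefore nonnegative for large $M$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Assume a rival exists. Then $u>2$, $a_1>1/2>a_j$, and $u_j<1/(2u)<1/4$ for $j\ge2$. Exchanging $a_1$ and $a_j$ cannot raise revenue. Because $\gamma_1=\gamma_j$, identity (2) gives

$$(\alpha_1+\alpha_j)(a_1-a_j)\le\log(a_1/a_j)\le(a_1-a_j)/a_j .$$

In particular $\alpha_1a_j\le1$. With $g_j(x)=xe^{-\alpha_jx}$, the first inequality then gives $g_j(a_j)\le e^{1-u}g_j(a_1)$. Therefore

$$t\,g_j(a_j)<\tfrac12g_j(a_1)\qquad\text{for all }0<t\le e^{u-1}/u.\tag{15}$$

Every equilibrium has $t$ in this range, and by (3) it satisfies $g_j(q_j)=t\,g_j(a_j)$. By Theorem 3.1(b), it also has $q_j<a_1+a_j$. If $\alpha_jq_j\ge1$, then

$$g_j(q_j)\ge g_j(a_1+a_j)>e^{-1/4}g_j(a_1),$$

which contradicts (15). So $q_j=q_j(t)$, the unique root with $z_j:=\alpha_jq_j<1$.

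By (15), this root exists for all $t$ in the range, and it satisfies $z_je^{-z_j}<1/(2e)$. Hence $z_j<1/4$. Put $q_0(t)=a_0t$ and $z_0=0$. Then $t\,q_j'(t)=q_j/(1-z_j)$ for all $j\neq1$.

An equilibrium is thus determined by $z=\alpha_1q_1$. It must satisfy $S(z)=1$, where

$$S(z)=\frac z{\alpha_1}+\sum_{j\ne1}q_j(t(z)),\qquad t(z)=\frac zu\,e^{u-z}.$$

Let $N_k=\sum_{j\ne1}q_j/(1-z_j)^k$. Differentiation gives

$$S'=\frac1{\alpha_1}-\Big(1-\frac1z\Big)N_1,\qquad S''=\frac{N_1}{z^2}\Big[(z-1)^2\frac{N_3}{N_1}-1\Big].$$

So $S'>0$ on $(0,1]$. Since $N_3\ge N_1$, we have $S''>0$ on $(2,\infty)$.

On $(1,2]$, the function $N_1$ decreases in $z$, and

$$t\,\frac{dN_3}{dt}=\sum_{j\ne1}\frac{q_j(1+2z_j)}{(1-z_j)^5}\le\frac83N_3 .$$

The logarithmic derivative of $(z-1)^2N_3/N_1$ on this interval is therefore at least

$$\frac2{z-1}-\frac83\Big(1-\frac1z\Big)\ge\frac23 .$$

Thus $S''$ has at most one zero in $(1,\infty)$. By Rolle's theorem, $S'$ has at most two zeros, and $S=1$ has at most three solutions. Fact (F3) shows that three can occur. ∎

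### C.2 Proof of Theorem 4.2

Let $Y=ne^{4n+2}$ and let $L$ be large. Take

$$\alpha_1=\gamma_1=L,\quad y_1=LY;\qquad\alpha_j=4n,\quad\gamma_j=1,\quad y_j=Y+3\quad(j\ge2).$$

The inequality $\log x\le x-1$ gives $q_j\log(q_0/q_j)\le(Y/n)q_0-(4n+3)q_j$ and $q_1\log(q_0/q_1)\le1$. Hence

$$\pi(\mathbf q)\le Y+q_1^2+1/L .$$

The choice $q_1=1-1/L$, $q_0=1/L$ earns revenue tending to $Y+1$ as $L\to\infty$. So $a_1\to1$.

For large $L$ we have $p_1^*=Y+a_1+L^{-1}\log(a_0/a_1)\le Y+1$. By (1), $K=p_1^*+a_1-1/L\le Y+2$. The definition of $K$ then gives $a_0\ge a_1/(L(Y+2))$. It follows that $p_1^*\to Y+1$, $K\to Y+2$, and $p_j^*\to Y+3$. The net utilities $\nu_i=y_i-\gamma_ip_i^*$ thus satisfy $\nu_1\le-L/2$ for large $L$, and $\nu_j\to0$ for $j\ge2$.

The equilibrium equations are $q_ie^{-\alpha_iq_i}=q_0e^{\nu_i}$. For large $L$ and $0<q_0\le1/(16n)$, each has a small root below $1/\alpha_i$ and a large root above $1/\alpha_i$. Both roots are continuous in $q_0$.

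Fix a nonempty set $J\subseteq\{2,\dots,n\}$. Take the large root for $j\in J$ and the small root for all other products. As $q_0\to0$, the total mass tends to infinity. At $q_0=1/(16n)$, each large root for $j\ge2$ is below $3/(4n)$, because $3e^{-3}<e^{\nu_j}/4$. The total mass is then below $3/4+1/16+1/L<1$.

By continuity, some $q_0$ gives total mass 1. Different sets $J$ give different equilibria, and all of them have $q_1<1/L$. Together with $\mathbf q^*$, this makes at least $2^{n-1}$ equilibria. ∎

The last two paragraphs, applied to $n$ products with $\alpha_i=4n$ and $\nu_i=0$ and to nonempty sets $J\subseteq\mathcal N$, give the $2^n-1$ equilibria mentioned at the start of Section 4.
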